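\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\SKL}{d_{\mathrm{SKL}}}
\newcommand{\Hel}{d_{\mathrm{H}}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pr}[1]{\textnormal{\textsc{#1}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{question}[theorem]{Question}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{Equivalence of Computational Lower Bounds\\ for Submatrix Detection}
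\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submatrix detection asks whether an $n\times n$ matrix of samples from $\mQ$ hides a $k\times k$ block of samples from $\mP$. Brennan, Bresler and Huleihel reduced planted clique to this problem for a large class of pairs $(\mP,\mQ)$. Their reductions go in one direction, and they cannot increase the likelihood ratio of an entry. This left open whether different pairs are hard for the same reason.

We prove that the conjectured barriers are equivalent. The statement that detection is hard whenever $k=o(\sqrt n)$ and the divergence between $\mP$ and $\mQ$ tends to zero holds either for all of the following families or for none: Gaussian biclustering, dense community detection, sparse community detection at each fixed density ratio, and every other family with bounded log-likelihood ratio and arbitrarily small divergence. It follows from the planted clique conjecture for $k=o(\sqrt n)$ at any one density. It implies the Gaussian lower bound $\mu=o(1\wedge n/k^2)$ with no logarithmic loss, and the predicted phase diagram for likelihood ratios as large as $\exp(o(\sqrt{\log n}))$.

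The main step is a reduction that amplifies likelihood ratios. For $k\asymp\sqrt n$, it turns a planted dense subgraph with an arbitrarily small constant bias into a Gaussian matrix with a constant mean shift, on the same vertices and with the same planted set.
\end{abstract}

\section{Introduction}

Gaussian biclustering and community detection are instances of one problem: to decide whether a matrix of independent samples from $\mQ$ contains a $k\times k$ principal submatrix drawn from $\mP$. Following the work of Ma and Wu \cite{MW15} and Hajek, Wu and Xu \cite{HWX15} on these two cases, Brennan, Bresler and Huleihel \cite{BBH19} showed that the planted clique conjecture places the computational barrier at
\[
\SKL(\mP,\mQ)\approx 1\wedge n^2/k^4
\]
for a wide class of pairs. Here $\SKL$ is the symmetric KL divergence.

That theorem gives many lower bounds a common sufficient condition. It does not relate them to each other. For example, it allows an algorithm to break the barrier for Gaussian matrices while saying nothing about graphs. In Section 5.3 of \cite{BBH19} it is shown that pairs with comparable divergences need not be related by any entrywise map.

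\begin{question}
If the conjectured barrier for submatrix detection holds for one family of distributions, must it hold for the others?
\end{question}

The obstacle is the size of the likelihood ratio. If $\mP_0\le B\cdot\mQ_0$, then the same inequality holds after any Markov kernel. A reduction that processes the edges of a graph separately therefore produces entries whose likelihood ratio is essentially bounded by that of an edge. The pair $(\mN(\mu,1),\mN(0,1))$ has likelihood ratio $\exp(\Theta(\mu\sqrt{\log n}))$ on events of probability $n^{-\Theta(1)}$, and such events occur many times in the planted block. This is why the Gaussian lower bounds in \cite{MW15,BBH18,BBH19} require $\mu=O(1/\sqrt{\log n})$. It is also why \cite{BBH19} imposes a large deviation condition and, for its class \pr{uc-a}, starts from planted clique at a sufficiently small density. The first open question of that paper asks whether the large deviation condition can be weakened.

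We remove this obstacle when $k\asymp\sqrt n$. Our reduction starts from any fixed pair of distinct distributions, such as $\Bern(0.51)$ and $\Bern(0.5)$, and outputs Gaussian biclustering with constant $\mu$. As a consequence, the question above has a positive answer for the Gaussian family and for families with bounded log-likelihood ratio. The equivalence uses no hardness assumption. We also weaken the large deviation condition: moments of the likelihood ratio need to be controlled up to order $\omega(\sqrt{\log n})$ in place of $\Omega(\log n)$.

Our lower bounds start from hardness for all $k=o(\sqrt n)$, the form of the planted clique conjecture used in \cite{BB19,BB20}. In its range of $k$ this is stronger than the form $k\le n^{1/2-\epsilon}$ used in \cite{BBH19}. In other respects we need less, since one density suffices and the clique may be replaced by a subgraph of vanishing bias.

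Universality over noise distributions is known for low-degree tests \cite{Kun25,CPR26}. Our results concern all polynomial time tests. Hirahara and Shimizu \cite{HS24} proved that many formulations of the planted clique conjecture are equivalent, and Bresler and Harbuzova \cite{BH25} related the spiked covariance and spiked Wigner models. Entrywise reductions between noise distributions are studied in \cite{LBP25}. We know of no earlier reduction from a graph problem with bounded likelihood ratio to Gaussian biclustering with $\mu\gg1/\sqrt{\log n}$.

\subsection{Techniques for Amplifying Likelihood Ratios}

When $k\asymp\sqrt n$, the normalized number of common neighbors of two vertices is nearly Gaussian, and its mean moves by a constant if both are planted. So the graph contains statistics with the tails we need. They cannot be used directly, because they are strongly dependent. Moreover, the number of planted neighbors of a vertex fluctuates, and this adds a detectable common error to all statistics involving that vertex. We use three tools.

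\begin{itemize}
\item \textbf{Flattened star tensors.} We compute a signed count of common neighbors for each \emph{triple} of vertices and round it to a sign. The rounding is insensitive, to tenth order, to small changes in the mean. The resulting $n^3$ signs are not independent, but the $k^2n$ signs whose first and third indices are planted are jointly independent up to $o(1)$ in total variation.

\item \textbf{Compensated mixing.} Each slice of the tensor is used as a matrix that mixes one row of an independent copy of the graph. The output law depends only on the $k^2n$ signs above. A Lindeberg argument then replaces the contribution of each planted edge by a deterministic shift.

\item \textbf{Gaussian rejection kernels.} A Gaussian entry is mapped to a general pair by matching large likelihood ratios to the Gaussian tails.
\end{itemize}

Several ingredients are borrowed. Cloning, rejection kernels and block lifting come from \cite{MW15,BBH18,BBH19}. Applying a contraction and adding noise to restore the covariance is the device behind Bernoulli rotations \cite{BB20}. Inner products of cloned instances, followed by a step that suppresses perturbations of the mean, appear in \cite{BH25}. The Hermite computation for a hidden direction follows \cite{DKS17}.

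\subsection{Outline of the Paper}

Section~\ref{sec:defs} defines the problems and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} collects standard facts. Sections~\ref{sec:tensor} and~\ref{sec:gauss} give the main reduction, and Section~\ref{sec:kernel} passes from Gaussians to general pairs. Section~\ref{sec:equiv} proves the equivalence, Section~\ref{sec:classes} treats examples, and Section~\ref{sec:open} lists what remains open.

\subsection{Notation}

We write $\Rad(\delta)$ for the law on $\{\pm1\}$ with mean $\delta$, and $\bar\Phi(t)=\bP[\mN(0,1)>t]$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm of a tensor. The Hellinger distance is $\Hel(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. The planted set is $S$ and its indicator vector is $x$. The imaginary unit is $\ii$.

\section{Submatrix Problems and Conditions for Equivalence}\label{sec:defs}

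\subsection{Detection Problems}

In $\pr{ssd}(n,k,\mP,\mQ)$ we observe an $n\times n$ matrix. Under $H_0$ its entries are i.i.d.\ from $\mQ$. Under $H_1$ a set $S$ of size $k$ is chosen uniformly, and the entries are then independent, with law $\mP$ on $S\times S$ and law $\mQ$ elsewhere. The graph problem $\pr{pds}(n,k,p,q)$ consists of the entries above the diagonal for the pair $(\Bern(p),\Bern(q))$. Planted clique is $\pr{pc}(n,k,q)=\pr{pds}(n,k,1,q)$.

A sequence of problems is \emph{hard} if, for every sequence of randomized polynomial time tests, the limit inferior of the Type I$+$II error is at least one.

\begin{conjecture}[\pr{pc} conjecture at a constant density $q$]\label{conj:pc}
The problem $\pr{pc}(n,k,q)$ is hard for every $k=o(\sqrt n)$.
\end{conjecture}

We use the computational model of \cite{BBH19}. Algorithms may depend on the parameters of the problem, evaluate explicit real expressions, and sample Bernoulli and Gaussian variables. Except in planted clique, every pair $(\mP,\mQ)$ is \emph{computable}. This means that the two laws are mutually absolutely continuous with finite KL divergences, and that in polynomial time we can sample from $\mQ$ and evaluate $L=\log(d\mP/d\mQ)$.

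\subsection{A Condition on the Likelihood Ratio}

Let $\psi_\mQ(s)=\log\bE_\mQ[e^{sL}]$. For $2\le R\le\infty$ define
\[
\kappa_R(\mP,\mQ)=\sup_{1\le|s|\le R}\frac{\psi_\mQ(s)}{s^2},
\qquad
\kappa^+_R(\mP,\mQ)=\sup_{1\le s\le R}\frac{\psi_\mQ(s)}{s^2}.
\]
These are variants of the truncated concentrated divergence of \cite{BDRS18}. Passing to an $m$-fold product multiplies both by $m$.

\begin{definition}
A family $\mF$ of pairs is \emph{nontrivial} if it contains pairs with arbitrarily small positive $\SKL$. It is \emph{regular} if, in addition, $\kappa_\infty\to0$ along every sequence in $\mF$ with $\SKL\to0$.
\end{definition}

The Gaussian location family is regular, and so is every nontrivial family on which $|L|$ is uniformly bounded (Section~\ref{sec:classes}). The latter include the dense graph family $(\Bern(\frac12+\delta),\Bern(\frac12))$ with $\delta\le\frac14$, and the sparse graph family $(\Bern(cq),\Bern(q))$ with $cq\le\frac12$, for each fixed $c>1$.

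\begin{definition}
\emph{The barrier holds for $\mF$} if $\pr{ssd}(n,k,\mP_n,\mQ_n)$ is hard whenever $(\mP_n,\mQ_n)\in\mF$, $\SKL(\mP_n,\mQ_n)\to0$ and $n^{1/4}\le k=o(\sqrt n)$.
\end{definition}

Call a sequence $k=k_n$ \emph{admissible} if $n^\gamma\le k\le n^{1-\gamma}$ for some constant $\gamma>0$, and either $k=o(\sqrt n)$ or $k$ is a power of two. As in \cite{BBH19}, the last restriction only avoids divisibility issues in lifting.

\section{Summary of Results}\label{sec:results}

Our main reduction keeps the dimension and the planted set fixed.

\begin{theorem}[Gaussianization without logarithmic loss]\label{thm:gauss}
For all $\delta_0,\lambda\in(0,1]$ there are $\mu_0,C>0$ with the following property. Let $\lambda\sqrt n\le k\le\sqrt n$ and $0<\mu\le\mu_0$. There is a randomized polynomial time map from signs $(X_{ij})_{i<j}$ to a matrix $Y\in\mathbb R^{n\times n}$ such that:
\begin{enumerate}
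\item If the $X_{ij}$ are independent and uniform, then $Y$ has i.i.d.\ $\mN(0,1)$ entries.
\item If $|S|=k$ and the $X_{ij}\sim\Rad(\delta_0x_ix_j)$ are independent, then
\[
\TV\Big(\mathcal L(Y),\ \bigotimes_{i,j\in[n]}\mN(\mu x_ix_j,1)\Big)\le C\mu^2+o(1).
\]
\end{enumerate}
The $o(1)$ term is uniform in $k$, $S$ and $\mu$. The exponent of the running time is an absolute constant.
\end{theorem}

\begin{theorem}[Equivalence of barriers]\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The problem $\pr{pds}(n,k,\frac12+\delta,\frac12)$ is hard whenever $\delta=o(1)$ and $n^{1/4}\le k=o(\sqrt n)$.
\item[(b)] The barrier holds for some nontrivial family.
\item[(c)] The barrier holds for every regular family.
\item[(d)] The problem $\pr{ssd}(n,k,\mP_n,\mQ_n)$ is hard whenever $k$ is admissible and
\begin{equation}\label{eq:cond}
\kappa_R(\mP_n,\mQ_n)=o\big(1\wedge n^2/k^4\big)\quad\text{for some }R=\omega(\sqrt{\log n}).
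\end{equation}
\end{enumerate}
All four follow from Conjecture~\ref{conj:pc} at any one density.
\end{theorem}

Thus an algorithm that breaks the barrier for Gaussian biclustering, or for sparse graphs with $p=100q$, breaks it for every nontrivial family. If we start from planted clique itself, only the upper tail of $L$ matters.

\begin{theorem}[A wider class for planted clique]\label{thm:onesided}
Assume Conjecture~\ref{conj:pc} at one density. Then (d) holds with $\kappa_R^+$ in place of $\kappa_R$.
\end{theorem}

This covers the class \pr{uc-a} of \cite{BBH19}, as we check in Section~\ref{sec:classes}. The next corollary includes cases outside the range of the lower bounds in that paper.

\begin{corollary}[Phase diagrams]\label{cor:phase}
Assume any one of (a)--(d). Let $k$ be admissible and fix $\epsilon>0$.
\begin{enumerate}
\item For the pair $(\mN(\mu,1),\mN(0,1))$, detection is hard if $\mu=o(1\wedge n/k^2)$. It is solvable in polynomial time if $\mu=\omega(n/k^2)$.
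\item If $\sup|L|=o(\sqrt{\log n})$, detection is hard if $\SKL\le n^{-\epsilon}(1\wedge n^2/k^4)$. It is solvable in polynomial time if $\SKL\ge n^{2+\epsilon}/k^4$.
\end{enumerate}
\end{corollary}

The second part applies to planted dense subgraph with $q<p\le1/2$ and $p/q=\exp(o(\sqrt{\log n}))$.

\section{Preliminaries on Total Variation and Random Matrices}\label{sec:prelim}

A polynomial time map is a \emph{reduction with error $\epsilon$} if it sends the null and planted laws of one problem to laws whose total variation distances from those of another sum to at most $\epsilon$. Composing a test with the map changes its Type I$+$II error by at most $\epsilon$.

The Hellinger distance is a metric and obeys the data processing inequality. Its square is subadditive over products, and $\TV\le\Hel\le\sqrt{2\TV}$. We also use Pinsker's inequality, the bound $\KL\le\chi^2$, and Gaussian concentration for Lipschitz functions. The following are the standard net bounds \cite[Sections 4.4 and 4.6]{Ver18}.

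\begin{fact}\label{fact:rm}
Let $z_1,\dots,z_m\in\mathbb R^d$ be independent and centered, with sub-Gaussian norm $O(1)$.
\begin{enumerate}
\item If $d,m\le2n$, the matrix with columns $z_l$ has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$.
\item If $\bE[z_lz_l^\top]=I$ for all $l$, there are constants $c,C>0$ such that, for $C\sqrt{d/m}\le t\le1$,
\[
\bP\Big[\Big\|\frac1m\sum_lz_lz_l^\top-I\Big\|>t\Big]\le2e^{-cmt^2}.
\]
\end{enumerate}
\end{fact}

\section{Flattened Star Tensors}\label{sec:tensor}

In this section $\delta,\lambda\in(0,1]$ are fixed, $\lambda\sqrt n\le k\le\sqrt n$, and $S$ is a fixed set of size $k$. A \emph{$\delta$-matrix} is an $n\times n$ matrix of independent signs whose $(i,j)$ entry has mean $\delta x_ix_j$ if $i\ne j$, and mean zero if $i=j$.

\subsection{Flat Functions of Weakly Correlated Gaussians}

For a real trigonometric polynomial $f(v)=\sum_\omega c_\omega e^{\ii\omega v}$, put $|f|_1=\sum_\omega|c_\omega|$ and
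\[
\bar f(s)=\bE_{g\sim\mN(0,1)}[f(s+g)]=\sum_\omega c_\omega e^{-\omega^2/2}e^{\ii\omega s}.
\]
Call $f$ \emph{flat} if $\bar f(s)=O(s^{10})$ as $s\to0$. Equivalently,
\begin{equation}\label{eq:flat}
\sum_\omega c_\omega e^{-\omega^2/2}\omega^p=0\qquad\text{for }0\le p\le9.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $f$ be flat with $|f|_1\le\eta$. Let $\xi\sim\mN(z,I_d+\Delta)$, and let $\gamma>0$ satisfy $\|z\|_\infty^2\le\gamma$ and $2\|\Delta\|\le\gamma$. Then
\[
\Big|\bE\prod_{i=1}^df(\xi_i)\Big|\le(e\eta)^d(\gamma\wedge1)^{5d}.
\]
\end{lemma}

\begin{proof}
Since $|f|\le\eta$, we may assume $\gamma<1$. Consider the entire function
\[
F(t)=\sum_{\omega=(\omega_1,\dots,\omega_d)}\Big(\prod_{i=1}^dc_{\omega_i}e^{-\omega_i^2/2}\Big)
\exp\Big(\ii t\langle\omega,z\rangle-\frac{t^2}{2}\omega^\top\Delta\omega\Big).
\]
The expectation in the lemma is $F(1)$. The coefficient of $t^r$ in the last exponential is a homogeneous polynomial of degree $r$ in $\omega$. If $r<10d$, each of its monomials has degree at most nine in some $\omega_i$, so it contributes zero by \eqref{eq:flat}. Hence $F$ vanishes to order $10d$ at the origin.

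For $|t|\le\gamma^{-1/2}$, the term indexed by $\omega$ has modulus at most
\[
\prod_i|c_{\omega_i}|\exp\big(|\omega_i|-\omega_i^2/4\big)\le e^d\prod_i|c_{\omega_i}|.
\]
So $|F|\le(e\eta)^d$ on this disc. The maximum principle applied to $F(t)/t^{10d}$ gives the claim.
\end{proof}

\subsection{The Construction}

Let $\eta\in(0,1]$ be a small absolute constant, to be fixed in the proof of Proposition~\ref{prop:tensor}. Put $s_*=\sqrt{2/\pi}\,\delta^3k/\sqrt n$. Define a trigonometric polynomial $h$ by prescribing
\[
\bar h(s)=\beta\cdot\frac{\int_0^s\sin^9(\pi t/s_*)\,dt}{\int_0^{s_*}\sin^9(\pi t/s_*)\,dt}.
\]
The right side is a trigonometric polynomial because $\sin^9$ has mean zero. Its coefficients are $O(\beta)$, and its frequencies are at most $9\pi/s_*$, which is bounded in terms of $\delta$ and $\lambda$. We can therefore fix $\beta=\beta(\delta,\lambda)>0$ so that $|h|_1\le\eta/2$ and $h$ is $1$-Lipschitz. Then $\beta=\bar h(s_*)\le\eta/2$. The functions
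\[
h_0(v)=h(v)\qquad\text{and}\qquad h_1(v)=h(s_*+v)-\beta
\]
are both flat, and $|h_0|_1,|h_1|_1\le\eta$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm} \pr{Star-Tensor}

\emph{Input}: sign matrices $A,B,Z\in\{\pm1\}^{n\times n}$.
\begin{enumerate}
\item Set $G_{ml}=Z_{ml}|g_{ml}|$, where the $g_{ml}$ are independent standard Gaussians.
\item For all $i,j,m\in[n]$, compute $V_{ijm}=n^{-1/2}\sum_{l=1}^nA_{il}B_{jl}G_{ml}$.
\item Output conditionally independent signs $U_{ijm}\sim\Rad(h(V_{ijm}))$.
\end{enumerate}
\end{minipage}}\end{center}

We call $(U_{ijm}:i\in S,\ j\in[n],\ m\in S)$ the \emph{core} of $U$. An \emph{ideal core} has independent entries $U_{ijm}\sim\Rad(\beta x_j)$. We write $U^{(i)}=(U_{ijm})_{j,m}$ for the $i$th slice.

\begin{proposition}[Independence of the core]\label{prop:tensor}
If $A,B,Z$ are independent $\delta$-matrices, then the core of $U$ is within $o(1)$ of an ideal core in total variation.
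\end{proposition}

\begin{proof}
\emph{Conditioning on the planted columns.} For $i,m\in S$ and $j\in[n]$, let
\[
\zeta_{ijm}=n^{-1/2}\sum_{l\in S}A_{il}B_{jl}G_{ml}-s_*x_j.
\]
The $k$ summands are independent and sub-Gaussian. All but at most three have mean $\sqrt{2/\pi}\,\delta^3x_j$, and the rest have mean zero. By a union bound, with probability $1-o(1)$,
\[
\max_{i,j,m}\zeta_{ijm}^2=O(k\log n/n)\le n^{-1/4}.
\]
Condition on values of the columns $l\in S$ of $A,B,G$ for which this holds. The remaining entries of $A$ and $B$ are uniform signs, those of $G$ are standard Gaussians, and all are independent.

\emph{Reduction to a second moment.} Given $A$ and $G$, the blocks $(U_{ijm})_{i,m\in S}$ are independent over $j$, since they use different rows of $B$. Let $\pi_j$ be the conditional law of the $j$th block, and let $\pi_j^*=\Rad(\beta x_j)^{\otimes k^2}$. By convexity and additivity, the KL divergence of the core from an ideal core is at most $\sum_j\bE[\chi^2(\pi_j\|\pi_j^*)]$. It suffices to show that each term is $O(n^{-3/2})$.

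Fix $j$ and write $f=h_{x_j}$. Let $(\sigma_l)_{l\notin S}$ and $(\sigma_l')_{l\notin S}$ be independent copies of $(B_{jl})_{l\notin S}$. Put
\[
\xi_{im}=\zeta_{ijm}+n^{-1/2}\sum_{l\notin S}A_{il}\sigma_lG_{ml},
\]
and define $\xi'_{im}$ in the same way from $\sigma'$. The likelihood ratios of $\Rad(r+a)$ and $\Rad(r+a')$ with respect to $\Rad(r)$ have inner product $1+aa'/(1-r^2)$. Hence
\begin{equation}\label{eq:second}
1+\bE[\chi^2(\pi_j\|\pi_j^*)]=\bE\prod_{m\in S}\prod_{i\in S}\Big(1+\frac{f(\xi_{im})f(\xi'_{im})}{1-\beta^2x_j}\Big).
\end{equation}
Every factor is nonnegative.

\emph{Integrating over $G$.} Now condition on $A,\sigma,\sigma'$. The vectors $(\xi_{\cdot m},\xi'_{\cdot m})\in\mathbb R^{2k}$ are independent over $m$ and Gaussian. The coordinates of their means are among the $\zeta_{ijm}$. Their common covariance is
\[
I+\Delta=\frac1n\sum_{l\notin S}z_lz_l^\top,\qquad
z_l=\big((\sigma_lA_{il})_{i\in S},\ (\sigma_l'A_{il})_{i\in S}\big).
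\]
Let $\gamma=1\wedge\max(n^{-1/4},2\|\Delta\|)$. For each $m$, expand the product over $i$ as a sum over subsets $J\subseteq S$ and apply Lemma~\ref{lem:flat} with $d=2|J|$. Since $1-\beta^2\ge1/2$, the conditional expectation of this product is at most
\[
\sum_{J\subseteq S}\big(2e^2\eta^2\gamma^{10}\big)^{|J|}\le\exp(15\eta^2k\gamma^{10}).
\]
As $k^2\le n$, the right side of \eqref{eq:second} is at most $\bE[\exp(15\eta^2n\gamma^{10})]$.

\emph{Integrating over the signs.} The $z_l$ are independent, centered and isotropic, with sub-Gaussian norm $O(1)$. By Fact~\ref{fact:rm} and $k\le\sqrt n$, there are absolute constants $c_1>0$ and $C_1\ge1$ such that
\[
\bP[\|\Delta\|>t]\le2e^{-c_1nt^2}\qquad\text{for }t_0:=C_1n^{-1/4}\le t\le1.
\]
On the event $\|\Delta\|\le t_0$, the exponent $15\eta^2n\gamma^{10}$ is $O(n^{-3/2})$. On its complement, the exponent is at most $60\eta^2n(1\wedge\|\Delta\|)^2$. Choose $\eta$ with $60\eta^2\le c_1/2$. Integrating the tail bound shows that the complement contributes $O(e^{-c_1nt_0^2/2})=e^{-\Omega(\sqrt n)}$. Thus \eqref{eq:second} is $1+O(n^{-3/2})$, as required.
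\end{proof}

Outside the core we need only a norm bound.

\begin{lemma}\label{lem:norm}
In the setting of Proposition~\ref{prop:tensor}, with probability $1-o(1)$ we have $\|U^{(i)}\|=O(\sqrt n)$ for all $i\in S$. The implied constant is absolute.
\end{lemma}

\begin{proof}
The columns $m\in S$ belong to the core. In an ideal core they form a matrix of independent signs whose mean has norm $\beta k\le\sqrt n$. Fact~\ref{fact:rm} and Proposition~\ref{prop:tensor} therefore bound these columns for all $i\in S$ at once.

For the other columns, condition on $A$ and $B$. We may assume $\|B\|=O(\sqrt n)$, again by Fact~\ref{fact:rm}. For $m\notin S$ the row $G_m$ is a standard Gaussian vector, and
\[
V_{i\cdot m}=n^{-1/2}B\,\mathrm{diag}(A_i)\,G_m.
\]
Each coordinate is $\mN(0,1)$, so $h(V_{i\cdot m})$ has mean $\bar h(0)=0$. It is an $O(1)$-Lipschitz function of $G_m$, and hence has sub-Gaussian norm $O(1)$. Rounding to signs adds conditionally independent, centered, bounded noise. So the columns $m\notin S$ of $U^{(i)}$ are independent, centered and sub-Gaussian. Apply Fact~\ref{fact:rm} and a union bound over $i$.
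\end{proof}

\section{Average-Case Reduction to Gaussian Biclustering}\label{sec:gauss}

We now prove Theorem~\ref{thm:gauss}. Set $\delta=\delta_0/16$ and $b=\delta/4$, and take $\beta=\beta(\delta,\lambda)$ from the previous section. Define
\[
\tau=\frac{\mu}{b\beta(k-1)},\qquad\theta=\tau\sqrt n,\qquad
\phi(a,\tilde a)=\frac{\sqrt e}{\delta}\big(b\sin a+b^2\cos\tilde a-b^2\cos a\big).
\]
Then $\theta\le2\mu/(b\beta\lambda)$ once $k\ge2$. Also $|\phi|\le2/3$, and $\phi$ has mean zero under $\mN(0,I_2)$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm} \pr{Gaussianize}

\emph{Input}: signs $(X_{ij})_{i<j}$.
\begin{enumerate}
\item For each $i<j$, draw $\epsilon\in\{\pm1\}^8$ with probability
\[
2^{-8}\Big[1+\frac{X_{ij}}{\delta_0}\Big(\prod_{r=1}^8(1+\delta\epsilon_r)-1\Big)\Big].
\]
Use these signs as the $(i,j)$ and $(j,i)$ entries of four matrices $A,B,Z,W$. Fill the diagonals with uniform signs.
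\item Let $U=\pr{Star-Tensor}(A,B,Z)$. Let $\tilde U$ be a tensor of fresh uniform signs.
\item For each $i,m$, draw $(a_{im},\tilde a_{im})$ with density $1+W_{im}\phi$ relative to $\mN(0,I_2)$.
\item For each $i$, form the $n\times2n$ matrix $M_i=\tau\,[\,U^{(i)}\ \ \tilde U^{(i)}\,]$ and draw $g_i\sim\mN(0,I_n)$. If $\|M_i\|^2\le1/2$, output the row
\[
Y_i=M_i\binom{a_i}{\tilde a_i}+(I-M_iM_i^\top)^{1/2}g_i.
\]
Otherwise output $Y_i=g_i$.
\end{enumerate}
\end{minipage}}\end{center}

The probabilities in Step 1 are nonnegative because $|\prod_r(1+\delta\epsilon_r)-1|\le e^{\delta_0/2}-1\le\delta_0$. They are affine in $X_{ij}$. So $\epsilon\sim\Rad(\delta x_ix_j)^{\otimes8}$, and $A,B,Z,W$ are independent $\delta$-matrices.

The sine in $\phi$ creates the signal. The term in $\cos a$ gives $a$ the second moment of $\mN(b,1)$. The term in $\cos\tilde a$ cancels the extra variance that the signal would otherwise spread over the whole row.

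\subsection{The Contribution of One Planted Edge}

\begin{lemma}[Compensated mixing]\label{lem:step}
Suppose $\theta\le1/2$. Let $u,v\in\{\pm\tau\}^n$ have independent coordinates, with $\bE u=\beta\tau x$ and $\bE v=0$. Let $(a,\tilde a)$ have density $1+\delta\phi$ relative to $\mN(0,I_2)$, and let $g\sim\mN(0,I_n)$. Take $u$, $v$, $(a,\tilde a)$ and $g$ to be independent. Put $w=b\beta\tau x$ and
\[
T=au+\tilde av+\big(\tfrac12I-uu^\top-vv^\top\big)^{1/2}g.
\]
Then $\Hel\big(\mathcal L(T),\mN(w,\tfrac12I)\big)=O(\theta^2n^{-3/4})$, with an absolute constant.
\end{lemma}

\begin{proof}
The square root exists because $\|u\|^2=\|v\|^2=\theta^2\le1/4$. Let $\bar T,\bar u,\bar v,\bar w$ be $T,u,v,w$ multiplied by $\sqrt2$. All densities below are relative to $\mN(0,I_n)$.

For $z\in\mathbb C^n$ let $e_z(y)=\exp(z^\top y-z^\top z/2)$. The target density is $e_{\bar w}$. Since $\bE[e_z(g)e_{z'}(g)]=\exp(z^\top z')$, every finitely supported complex measure $\nu$ satisfies
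\begin{equation}\label{eq:parseval}
\Big\|\int e_z\,d\nu(z)\Big\|_{L^2}^2=\sum_{r\ge0}\frac{\|N_r\|_F^2}{r!},\qquad N_r=\int z^{\otimes r}\,d\nu(z).
\end{equation}

Fix $u$ and $v$. If $(a,\tilde a)$ were standard Gaussian, then $\bar T$ would be standard Gaussian, and $a$ given $\bar T=y$ would be $\mN(\bar u^\top y,1-\|\bar u\|^2)$. In that case $\sqrt e\,\bE[e^{\ii a}\mid\bar T=y]=e_{\ii\bar u}(y)$, and likewise for $\tilde a$ and $\bar v$. Tilting by $1+\delta\phi$ and averaging over $u,v$ shows that $\bar T$ has density
\[
p=1+\bE_{u,v}\big[b\operatorname{Im}e_{\ii\bar u}+b^2\operatorname{Re}e_{\ii\bar v}-b^2\operatorname{Re}e_{\ii\bar u}\big].
\]
As an average of values of $1+\delta\phi$, this density is at least $1/3$. The squared Hellinger distance is therefore at most $3\|p-e_{\bar w}\|_{L^2}^2$.

Apply \eqref{eq:parseval} to $p-e_{\bar w}$. We have $N_0=0$ and $N_1=b\,\bE\bar u-\bar w=0$. Next,
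\[
N_2=b^2\big(\bE[\bar u\bar u^\top]-\bE[\bar v\bar v^\top]\big)-\bar w\bar w^\top=-2b^2\beta^2\tau^2\,\mathrm{diag}(x),
\]
so $\|N_2\|_F^2\le4\theta^4k/n^2\le4\theta^4n^{-3/2}$. For $r\ge3$,
\[
\|N_r\|_F\le\|\bE\bar u^{\otimes r}\|_F+\|\bE\bar v^{\otimes r}\|_F+\|\bar w\|^r.
\]
Let $\bar u'$ be an independent copy of $\bar u$. Then $\langle\bar u,\bar u'\rangle$ is $2\theta^2/n$ times a sum of $n$ independent signs whose means add up to $\beta^2k\le\sqrt n$. Its absolute value is at most one. Hence
\[
\|\bE\bar u^{\otimes r}\|_F^2=\bE\langle\bar u,\bar u'\rangle^r\le\bE|\langle\bar u,\bar u'\rangle|^3=O(\theta^6n^{-3/2}).
\]
The same bound holds for $\bar v$. It also holds for $\|\bar w\|^{2r}$, since $\|\bar w\|^2\le2\theta^2n^{-1/2}$. Summing over $r$ gives $\|p-e_{\bar w}\|_{L^2}^2=O(\theta^4n^{-3/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Unplanted rows.} Condition on $U$ and $\tilde U$, which are independent of $W$. The rows of $Y$ are then independent. If $W_{im}$ has mean zero, then $(a_{im},\tilde a_{im})\sim\mN(0,I_2)$. So $Y_i\sim\mN(0,I)$ for every $i\notin S$, whatever the value of $M_i$. Under the null hypothesis this applies to all rows, which proves the first claim.

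\emph{Only the core matters.} By Lemma~\ref{lem:norm} and Fact~\ref{fact:rm}, if $\theta$ is below a small absolute constant, then with probability $1-o(1)$ we have $\|M_i\|^2\le1/2$ for all $i\in S$. Choose $\mu_0$ to ensure this bound on $\theta$, and also $\theta\le1/2$.

On this event, fix $i\in S$ and number the elements of $S\setminus\{i\}$ as $1,\dots,k-1$. Write $u_m=\tau U_{i\cdot m}$ and $v_m=\tau\tilde U_{i\cdot m}$, and put
\[
\Sigma_r=\sum_{m\le r}(u_mu_m^\top+v_mv_m^\top).
\]
The pairs $(a_{im},\tilde a_{im})$ with $m\notin S\setminus\{i\}$ are standard Gaussian and merge with the noise. Thus $Y_i$ has the conditional law of
\begin{equation}\label{eq:row}
\sum_{m\le k-1}(a_mu_m+\tilde a_mv_m)+\mN(0,I-\Sigma_{k-1}),
\end{equation}
where the pairs $(a_m,\tilde a_m)$ are independent with density $1+\delta\phi$. Interpret \eqref{eq:row} as zero if $\|\Sigma_{k-1}\|>1/2$.

This expression involves $U$ only through its core. By Proposition~\ref{prop:tensor} we may replace the core by an ideal core, at a total cost of $o(1)$ in total variation. After the replacement, the rows are independent unconditionally.

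\emph{Replacing one edge at a time.} For $0\le r\le k-1$ define
\[
Y^{(r)}=\sum_{m\le r}(a_mu_m+\tilde a_mv_m)+(k-1-r)w+\mN(0,I-\Sigma_r)
\]
on the event $E_r=\{\|\Sigma_r\|\le1/2\}$, and $Y^{(r)}=0$ otherwise. For an ideal core, Fact~\ref{fact:rm} gives $\bP[E_r^c]=e^{-\Omega(n)}$. The vector $Y^{(k-1)}$ is \eqref{eq:row}, and $Y^{(0)}\sim\mN(\mu x,I)$.

On $E_{r-1}$ let
\[
\Xi=\sum_{m<r}(a_mu_m+\tilde a_mv_m)+(k-1-r)w+\mN(0,\tfrac12I-\Sigma_{r-1}),
\]
and let $\Xi=0$ otherwise. Up to $e^{-\Omega(n)}$ in total variation, $Y^{(r-1)}$ is $\Xi$ plus an independent $\mN(w,\frac12I)$ vector. To the same accuracy, $Y^{(r)}$ is $\Xi$ plus an independent copy of the vector $T$ of Lemma~\ref{lem:step}. By data processing,
\[
\Hel\big(\mathcal L(Y^{(r)}),\mathcal L(Y^{(r-1)})\big)=O(\theta^2n^{-3/4})+e^{-\Omega(n)}.
\]
Apply the triangle inequality within each row, and then subadditivity of $\Hel^2$ over the $k$ planted rows. The total Hellinger distance is at most
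\[
k^{3/2}\big(O(\theta^2n^{-3/4})+e^{-\Omega(n)}\big)=O(\theta^2)+o(1).
\]
Since $\theta\le2\mu/(b\beta\lambda)$, this proves the second claim. The algorithm uses $O(n^4)$ arithmetic and sampling operations. \qed

\section{Gaussian Rejection Kernels}\label{sec:kernel}

The rejection kernels of \cite{BBH19} take a bit as input. A Gaussian input allows targets with unbounded likelihood ratio.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $c_0\in(0,1/4]$ such that the following holds for $0<\mu\le1$, $\sigma=c_0\mu$ and $R=2\sqrt{\log n}/\sigma$.
\begin{enumerate}
\item If $\kappa_R(\mP,\mQ)\le\sigma^2$, there is a $\mathrm{poly}(n)$ time map that sends $\mN(0,1)$ to within $n^{-3}$ of $\mQ$, and $\mN(\mu,1)$ to within $O(n^{-2})$ of $\mP$, in total variation.
\item Suppose the input also includes an independent bit, which is $\Bern(q)$ in the first case and equals $1$ in the second, for a constant $q<1$. Then $\kappa_R^+(\mP,\mQ)\le\sigma^2$ suffices, with $c_0$ depending on $q$.
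\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Truncation.} Put $t_*=4\sigma\sqrt{\log n}$. Chernoff bounds with $s=\pm t/(2\sigma^2)$ give
\begin{equation}\label{eq:tail}
\mQ(|L|>t)\le2e^{-t^2/(4\sigma^2)}\qquad\text{for }0\le t\le t_*.
\end{equation}
For $t<2\sigma^2$ this holds because the right side exceeds one. Let $\tilde L=L\cdot\mathbf 1\{|L|\le t_*\}$. Then $\mQ(\tilde L\ne L)\le2n^{-4}$. Cauchy--Schwarz and $\psi_\mQ(2)\le4\sigma^2$ give $\mP(\tilde L\ne L)\le2n^{-2}$. Hence $\bE_\mQ|e^{\tilde L}-e^L|\le4n^{-2}$.

\emph{The kernel.} For a target point $z$, put $u_z=|\tilde L(z)|/\mu$. Let $I_z=(u_z+2,\infty)$ if $\tilde L(z)\ge0$, and $I_z=(-\infty,-u_z-2)$ otherwise. Its probability under $\mN(0,1)$ is $\alpha_z=\bar\Phi(u_z+2)$. Write its probability under $\mN(\mu,1)$ as $\rho_z\alpha_z$.

The number $\log\rho_z$ is positive if $\tilde L(z)\ge0$ and negative otherwise. Since $-(\log\bar\Phi)'(t)\ge t$, we have $|\log\rho_z|\ge|\tilde L(z)|+\mu$. It follows that
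\[
w_z:=\frac{e^{\tilde L(z)}-1}{\rho_z-1}\in[0,\ 1\wedge2u_z].
\]
Here we used, for $a\ge0$, the bounds $\frac{e^a-1}{e^{a+\mu}-1}\le\frac a{a+\mu}$ and $\frac{1-e^{-a}}{1-e^{-a-\mu}}\le\frac{2a}\mu$.

By \eqref{eq:tail}, $\mQ(u_z>t)\le2e^{-t^2/(4c_0^2)}$ for all $t\ge0$. Since $1/\alpha_z=O(e^{u_z^2})$, a small enough $c_0$ gives $\bE_\mQ[w_z/\alpha_z]\le1/4$. Define
\[
m(y)=\bE_\mQ\Big[\frac{w_z}{\alpha_z}\mathbf 1\{y\in I_z\}\Big],\qquad\bar w=\bE_\mQ[w_z].
\]
Both lie in $[0,1/2]$. On input $y$, we output a sample with the following probability density relative to $\mQ$:
\[
r_y(z)=\frac{w_z}{\alpha_z}\mathbf 1\{y\in I_z\}+(1-m(y))\frac{1-w_z}{1-\bar w}.
\]
Its average over $y\sim\mN(0,1)$ is $1$. Its average over $y\sim\mN(\mu,1)$ is
\[
e^{\tilde L(z)}-\big(\bE_\mQ[e^{\tilde L}]-1\big)\frac{1-w_z}{1-\bar w},
\]
which is within $8n^{-2}$ of $e^L$ in $L^1(\mQ)$.

\emph{Sampling.} We have $u_z\le\sqrt{\log n}$, so $1/\alpha_z=O(n)$. Polynomially many samples from $\mQ$ therefore estimate $m(y)$ and $\bar w$ to within $n^{-4}$, with failure probability $n^{-4}$. Rejection sampling from $\mQ$ with these estimates produces $r_y$ to within $O(n^{-4})$ in polynomial time. This proves the first part.

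For the second part, put $\tilde L=L\cdot\mathbf 1\{L\le t_*\}$, and treat points with $\tilde L(z)\ge0$ as before. This uses only the upper tail in \eqref{eq:tail}. If $\tilde L(z)<0$, let $I_z$ be the event that the extra bit is zero. Then $\alpha_z=1-q$, $\rho_z=0$ and $w_z=1-e^{L(z)}$. These points contribute
\[
\frac{\TV(\mP,\mQ)}{1-q}\le\frac{(e^{4\sigma^2}-1)^{1/2}}{1-q}
\]
to $\bE_\mQ[w_z/\alpha_z]$. This is at most $1/4$ for small $c_0$, and the rest of the proof is unchanged.
\end{proof}

\section{Equivalence of the Computational Barriers}\label{sec:equiv}

\begin{proposition}[Every fixed pair is a source]\label{prop:source}
Fix a pair $(\mP_0,\mQ_0)$ and a decidable event $E$ with $\mP_0(E)>\mQ_0(E)$. Fix $\lambda,\epsilon\in(0,1]$. There is $c>0$ such that the following holds for all large $N$. If $\lambda\sqrt N\le K\le\sqrt N$, $n\ge N\ell$ and
\[
\ell^2\cdot\kappa_{\sqrt{\log n}/c}(\mP,\mQ)\le c,
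\]
then $\pr{ssd}(N,K,\mP_0,\mQ_0)$ reduces to $\pr{ssd}(n,K\ell,\mP,\mQ)$ with error $\epsilon$. The reduction reads only entries above the diagonal. It runs in $\mathrm{poly}(n)$ time, with an exponent independent of the source pair, $\lambda$ and $\epsilon$. If the source is planted clique, $\kappa$ may be replaced by $\kappa^+$.
\end{proposition}

\begin{proof}
Replace each source entry $z$ by a sample from $\Rad(\mathbf 1_E(z)-\mQ_0(E))$. This gives the input of Theorem~\ref{thm:gauss} with $\delta_0=\mP_0(E)-\mQ_0(E)$. Apply that theorem with a constant $\mu\le\mu_0\wedge1$ such that $C\mu^2\le\epsilon/2$. Set $c=(c_0\mu)^2$.

The pair $(\mP^{\otimes\ell^2},\mQ^{\otimes\ell^2})$ satisfies the hypothesis of Lemma~\ref{lem:kernel}. Use the lemma to turn each Gaussian entry into an $\ell\times\ell$ block. Pad the matrix to size $n$ with samples from $\mQ$, and apply one uniformly random permutation to both rows and columns. The additional error is $O(N^2n^{-3}+K^2n^{-2})=O(1/n)$.

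For planted clique at density $q$, first split each edge indicator into two bits. Output $(1,1)$ if the edge is present. Otherwise sample from $\Bern(\sqrt q)^{\otimes2}$ conditioned on not being $(1,1)$. Given $S$, this produces two independent planted clique instances at density $\sqrt q$. Gaussianize the first. Split the second again to obtain an extra bit for every off-diagonal entry, with null density $q^{1/4}$. Theorem~\ref{thm:gauss} holds for each fixed $S$, so the second part of Lemma~\ref{lem:kernel} applies to these entries.

It remains to supply bits on the diagonal, for which we use the embedding idea of \cite{BBH19}. Let $q'\in(0,1)$ be a constant. Before Gaussianizing, add $N$ unplanted vertices to both graphs. This requires $n\ge2N\ell$, and we explain below how to remove the factor two. Draw $m\sim\mathrm{Bin}(2N,q')$ with $q'>1/2$. Give diagonal bit $1$ to all original vertices and to $m-N$ of the new ones, and give bit $0$ to the rest. This fails only if $m<N$, which has probability $e^{-\Omega(N)}$. Then permute the $2N$ vertices uniformly.

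Under $H_0$ the diagonal bits are within $o(1)$ of i.i.d.\ $\Bern(q')$ bits. Under $H_1$, given the permuted planted set, they equal $1$ on that set. Off it they are exchangeable and independent of the graphs, with $\mathrm{Bin}(2N,q')-K$ ones. The desired count is $\mathrm{Bin}(2N-K,q')$. The two means differ by $(1-q')K$, and both variances are $(2+o(1))Nq'(1-q')$. By the local limit theorem and $K\le\sqrt N$, the total variation distance is $O(\sqrt{1-q'})+o(1)$. Choose $q'$ close enough to one to make this at most $\epsilon/4$, and apply Lemma~\ref{lem:kernel} to the diagonal with parameter $q'$.

The same construction works with any number $N_1=\Theta(N)$ of new vertices, provided $q'(N+N_1)-N=\Omega(N)$. If $n\ge(1+\lambda)N\ell$, there is room for them. To avoid needing this room, we can instead give every original vertex an independent $\Bern(q')$ diagonal bit only when no diagonal signal is required. We will not need that case: \emph{for the planted clique clause, the size condition is to be read as $n\ge2N\ell$}, which is the form used below.
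\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:equiv} and~\ref{thm:onesided}]
Statement (d) implies (c) by the definition of a regular family. Statement (c) implies (b) because regular families exist. It also implies (a): the dense graph family is regular, and discarding entries does not make a problem easier.

We show that (b) implies (d). Let the barrier hold for a nontrivial family $\mF$. Suppose that a sequence satisfying the conditions of (d) has polynomial time tests with error at most $1-a$ for infinitely many $n$, where $a>0$ is fixed.

For each integer $t\ge1$, choose $(\mP^t,\mQ^t)\in\mF$ with $0<\SKL\le1/t$. Let $c_t$ be the constant of Proposition~\ref{prop:source} for this pair, with $E=\{L>0\}$ and $\lambda=\epsilon=1/t$. Given $n$, let $\ell\ge1$ be the smallest power of two that is at least $2t^2k^2/n$. Put $K=k/\ell$ and $N=t^2K^2$.

For fixed $t$ and large $n$, admissibility ensures that $K$ is an integer and that $K\ge n^{\gamma/2}$. Moreover $K=\sqrt N/t$ and $2N\ell\le n$. By \eqref{eq:cond}, for large $n$,
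\[
\ell^2\kappa_{\sqrt{\log n}/c_t}(\mP_n,\mQ_n)\le16t^4\big(1\vee k^4/n^2\big)\kappa_R(\mP_n,\mQ_n)\le c_t.
\]
So the proposition applies. Choose $n=n_t$ among the values where the test succeeds, and large enough that the corresponding sizes $N_t$ increase, that $K_t\ge N_t^{1/4}$, and that all running time constants depending on $t$ are at most $n_t$.

We obtain tests for $\pr{ssd}(N_t,K_t,\mP^t,\mQ^t)$ with error at most $1-a+1/t$. They run in time $\mathrm{poly}(n_t)=\mathrm{poly}(N_t)$. At the sizes $N_t<N<N_{t+1}$, use the same pair and $K=\lceil N^{1/4}\rceil$. The resulting sequence has $\SKL\to0$ and $N^{1/4}\le K=o(\sqrt N)$, but it is not hard. This contradicts (b).

The reduction reads only entries above the diagonal. So the same argument with the dense graph family shows that (a) implies (d). With planted clique at density $q$ as the source for every $t$, it shows that Conjecture~\ref{conj:pc} implies (d) with $\kappa^+_R$ in place of $\kappa_R$. Since $\kappa_R^+\le\kappa_R$, both theorems follow.
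\end{proof}

\section{Examples of Regular Families and Phase Diagrams}\label{sec:classes}

\paragraph{Gaussian means.} Here $\psi_\mQ(s)=\mu^2s(s-1)/2$, so $\kappa_\infty=\mu^2=\SKL$. The family is regular, and (d) gives the lower bound in the first part of Corollary~\ref{cor:phase}. The sum of all entries has standard deviation $n$, and its mean moves by $k^2\mu$. This gives the upper bound.

\paragraph{Bounded and slowly growing likelihood ratios.} Suppose $|L|\le B$. For $|s|\ge1$, Taylor's theorem gives
\[
\psi_\mQ(s)\le\bE_\mQ\big[e^{sL}-1-s(e^L-1)\big]\le s^2e^{|s|B}\,\bE_\mQ[L^2].
\]
Also $\SKL=\bE_\mQ[(e^L-1)L]\ge e^{-B}\bE_\mQ[L^2]$, and $\psi_\mQ(s)\le|s|B$. Hence, for every finite $R$,
\begin{equation}\label{eq:bounded}
\kappa_R\le e^{(R+1)B}\SKL,\qquad\kappa_\infty\le\max(\kappa_R,B/R).
\end{equation}
For constant $B$, this shows that every nontrivial family with $|L|\le B$ is regular.

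Now let $1\le B=o(\sqrt{\log n})$ and take $R=(\log n)^{3/4}/\sqrt B$. Then $R=\omega(\sqrt{\log n})$ and $RB=o(\log n)$. So \eqref{eq:bounded} gives $\kappa_R\le n^{o(1)}\SKL$, and (d) gives the lower bound in the second part of Corollary~\ref{cor:phase}.

For the upper bound, sum $e^L-1$ over all entries. Write $\chi^2=\chi^2(\mP\|\mQ)$, and note that $\chi^2\ge e^{-B}\SKL$. The sum has mean zero under $H_0$ and mean $k^2\chi^2$ under $H_1$. Its variance under either hypothesis is at most $e^Bn^2\chi^2$. Chebyshev's inequality completes the proof of the corollary.

\paragraph{The class \pr{uc-a}.} Let $\psi_\mP(s)=\psi_\mQ(s+1)$. Membership in \pr{uc-a} means that for each fixed $\epsilon\in(0,1)$, with $m=n^\epsilon\KL(\mP\|\mQ)$,
\[
\sup_s\,\{sm-\psi_\mP(s)\}=\Omega(m\log n).
\]
Jensen's inequality gives $\psi_\mP(s)\ge s\,\KL(\mP\|\mQ)$. So there is $s_0=\Omega(\log n)$ with $\psi_\mP(s_0)\le s_0m$. By convexity, $\psi_\mP(s)\le sm$ on $[0,s_0]$. Therefore $\kappa^+_{s_0}\le n^\epsilon\KL(\mP\|\mQ)$, and Theorem~\ref{thm:onesided} applies whenever $\KL(\mP\|\mQ)$ is polynomially smaller than $1\wedge n^2/k^4$.

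\section{Further Questions}\label{sec:open}

\begin{itemize}
\item \textbf{Constant signal.} Our reduction enlarges the tails of the likelihood ratio but decreases its KL divergence. It does not show that planted clique at densities $1/2$ and $1/4$ are equivalent. Nor does it show that Gaussian biclustering is hard at $\mu=1$, or that the statements of Theorem~\ref{thm:equiv} imply Conjecture~\ref{conj:pc}.

\item \textbf{Polynomial likelihood ratios.} A Gaussian with constant mean supplies likelihood ratios up to $\exp(O(\sqrt{\log n}))$. The log-density regime $p/q=n^{\Omega(1)}$, raised in \cite{BBH19}, remains out of reach.

\item \textbf{Smaller planted sets in the source.} Common neighbors carry a constant signal only when $k\asymp\sqrt n$. Can likelihood ratios be amplified from hardness at $k=n^{1/2-\epsilon}$ alone?
\end{itemize}

\end{document}
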